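\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
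\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ad}{ad}
\newcommand{\samples}{\mathfrak{n}}
\newcommand{\locality}{\mathfrak{K}}
\newcommand{\degree}{\mathfrak{d}}

\title{Learning quantum Hamiltonians in optimal time,\\ via local certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We learn all $m$ coefficients of a local Hamiltonian to error $\eps$ from $O(\eps^{-2}\log m)$ copies of its Gibbs state, in total time $O(m\eps^{-2}\log m)$, at every fixed temperature and on every interaction graph of bounded degree. Both bounds are optimal. At inverse temperature $\beta\ge1$ the hidden factor is $e^{O(\beta^2)}$, so this improves the runtime $m^{O(1)}(1/\eps)^{O(\beta^2)}$ of Narayanan~\cite{Nar}. On lattices of any fixed dimension the factor is $e^{O(\beta)}$, which is optimal up to the constant in the exponent. Optimal runtimes were previously known at high temperature and in one dimension. The main technical step constructs, from the data, quasi-local observables whose expectations measure the error of a trial Hamiltonian up to a small relative error, even on expanders.
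\end{abstract}

\section{Introduction}

A system of $n$ qubits with Hamiltonian $H=\sum_{a=1}^m\lambda_aE_a$, in equilibrium at inverse temperature $\beta$, is described by the Gibbs state $\rho\propto e^{-\beta H}$. In Hamiltonian learning we know the terms $E_a$, receive copies of $\rho$, and must estimate every coefficient $\lambda_a$ to within $\eps$. The two costs are the number of copies and the runtime.

We consider \emph{low-interaction} Hamiltonians, in which each term acts on $O(1)$ qubits and overlaps $O(1)$ other terms. This class contains lattice models. It also contains models on trees and expanders, where balls grow exponentially with their radius.

\paragraph{Prior work:}
Anshu, Arunachalam, Kuwahara, and Soleimanifar~\cite{AAKS} obtained a polynomial sample bound without an efficient algorithm; see~\cite{Conv} for a recent sharpening. For $\beta$ below a constant threshold, Haah, Kothari, and Tang~\cite{HKT} achieved $O(\frac{\log m}{\beta^2\eps^2})$ copies and $O(\frac{m\log m}{\beta^2\eps^2})$ time. They also showed that $\Omega(\frac{e^\beta\log m}{\beta^2\eps^2})$ copies are needed in general. Bakshi, Liu, Moitra, and Tang~\cite{BLMT} gave the first polynomial-time algorithm at every fixed temperature. Narayanan~\cite{Nar} reduced its cost, for $\beta\ge1$, to
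\begin{equation}\label{eq:old}
m^6\cdot(1/\eps)^{O(\beta^2)}\ \text{ copies}\qquad\text{and}\qquad m^{O(1)}\cdot(1/\eps)^{O(\beta^2)}\ \text{ time}.
\end{equation}

Later progress has mostly concerned lattices. There, Chen, Anshu, and Nguyen~\cite{CAN} achieved time $\widetilde O(e^{\poly(\beta)}m\eps^{-2}\log m)$, with a factor of $m$ fewer copies. Bergamaschi~\cite{Ber} and Wang, Ye, and Chen~\cite{WYC} obtained similar bounds by methods that extend to metastable states. Yang~\cite{Yan} lowered the prefactor to $e^{O(\beta)}$, still with factors polylogarithmic in $1/\eps$. Kim and Garc\'ia-Pintos~\cite{KG} obtained the bound without these factors for spin chains, using the decay of correlations in one dimension.

For general low-interaction Hamiltonians, the runtime in~\cite{CAN} is nearly linear in $m$ but exponential in $\poly(1/\eps)$. That paper asks for a near-optimal algorithm beyond lattices. We study the sharp form of this question.

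\begin{question}
Can the high-temperature runtime $O(m\eps^{-2}\log m)$ be attained at every fixed temperature, for all low-interaction Hamiltonians?
\end{question}

\paragraph{Our work.}
We show that it can. For $\beta\ge1$, our algorithm replaces~\eqref{eq:old} by
\[
e^{O(\beta^2)}\cdot\frac{\log m}{\eps^2}\ \text{ copies}\qquad\text{and}\qquad e^{O(\beta^2)}\cdot\frac{m\log m}{\eps^2}\ \text{ time}.
\]
On a lattice, the same algorithm has prefactor $e^{O(\beta)}$. This removes the logarithmic overheads of~\cite{Yan}, and extends the complexity bounds of~\cite{KG} to every dimension. No decay of correlations is assumed.

\subsection{Problem Statement}

\begin{defn}[Low-interaction Hamiltonian]
Let $E_1,\dots,E_m$ be distinct non-identity Pauli strings on $n$ qubits, with $m\ge2$. Suppose each acts on at most $\locality$ qubits and shares a qubit with at most $\degree$ others, where $\locality,\degree$ are constants. For $\lambda\in[-1,1]^m$, we call $H=\sum_a\lambda_aE_a$ a \emph{low-interaction Hamiltonian}.
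\end{defn}

The terms must be linearly independent for $\lambda$ to be identifiable. Taking them to be Pauli strings is the usual convention~\cite{HKT,BLMT,CAN}. We discard qubits on which no term acts, so $n=\Theta(m)$.

\begin{defn}[Volume]
Two qubits are adjacent if some term acts on both. For a set $S$ of qubits, $N_r(S)$ is the set of qubits within distance $r$ of $S$. We let $V=\max_x|N_{\lceil\beta^2\rceil}(\{x\})|$.
\end{defn}

\begin{problem}\label{prob:main}
Given the terms $E_a$, parameters $\beta>0$ and $\eps\in(0,1)$, and copies of $\rho=e^{-\beta H}/\tr e^{-\beta H}$, output $\hat\lambda$ such that $\max_a|\hat\lambda_a-\lambda_a|\le\eps$ with probability at least $2/3$.
\end{problem}

The algorithm is a classical computer controlling a quantum one. Its runtime counts all one- and two-qubit gates, single-qubit measurements, and classical operations. We charge unit cost for real arithmetic, including elementary functions, rounding, and drawing a uniform random number. Implicit constants depend only on $\locality$ and $\degree$, and for lattices on the dimension and interaction range.

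\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Problem~\ref{prob:main} can be solved using
\[
\samples=O\left((e^\beta V)^{O(1)}\cdot\frac{\log m}{\beta^2\eps^2}\right)
\]
copies of $\rho$, each measured separately, in time $O(m\cdot\samples)$. In particular, the factor $(e^\beta V)^{O(1)}$ can be replaced by
\begin{enumerate}
\item $e^{O(\beta^2)}$, for every low-interaction Hamiltonian;
\item $e^{O(\beta)}$, for finite-range Hamiltonians on a lattice of any fixed dimension, and more generally whenever balls of radius $r$ contain $e^{O(\sqrt r)}$ qubits.
\end{enumerate}
\end{theorem}

For $\eps\le1/6$, every algorithm needs time $\Omega(\frac{e^\beta m\log m}{\beta^2\eps^2})$ (Proposition~\ref{prop:lower}). So the dependence on $m$ and $\eps$ is optimal in all cases, and in case~2 only the constant in the exponent of $e^{O(\beta)}$ can be improved. Since $V\le n$, the runtime is also polynomial in $m$ and $1/\eps$ on every graph throughout the range $\beta=O(\log m)$.

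The theorem has two limitations. On graphs of exponential growth it leaves a gap between $e^{\Omega(\beta)}$ and $e^{O(\beta^2)}$. Also, like~\cite{CAN,Yan}, it uses adaptively chosen local quantum circuits, whereas~\cite{BLMT,Nar,KG} need only Pauli measurements. The gates in these circuits are included in our runtime.

Theorem~\ref{thm:main} follows from the next statement, in which $\eps$ does not appear. We write $|\cdot|_\infty$ and $|\cdot|_1$ for the usual norms on $\BR^m$.

\begin{theorem}\label{thm:residual}
Let $\beta\ge1$ and $Q=e^\beta V$. There is $\eta_0=e^{-O(\beta)}$ for which the following holds. Using $\poly(Q)\log m$ copies and $\poly(Q)\,m\log m$ time, one can output a vector $K^{(0)}\in[-1,1]^m$ and a description of a map $R:[-1,1]^m\to\BR^m$ such that, with probability at least $0.9$:
\begin{enumerate}
\item $|K^{(0)}-\lambda|_\infty\le\eta_0$.
\item If $|K-\lambda|_\infty\le\eta_0$, then $|R(K)-(K-\lambda)|_\infty\le\frac14|K-\lambda|_\infty$.
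\item Given $K$, one can sample a vector with mean exactly $R(K)$ and with variance $\poly(Q)$ in each coordinate. In expectation this takes $\poly(Q)$ copies and $\poly(Q)\,m$ time.
\end{enumerate}
\end{theorem}

\subsection{Technical Overview}

\subsubsection{Constructing the residual}

Given Theorem~\ref{thm:residual}, we repeatedly subtract an estimate of $R(K)$ from $K$, halving the error each time. Such a halving scheme was used in~\cite{CAN}. The difficulty is to find a residual $R$ whose Jacobian is close to the identity in the $\ell_\infty\to\ell_\infty$ norm.

\paragraph{Prior approach.}
The lattice algorithms of~\cite{CAN,Ber,Yan} test a trial Hamiltonian $K$ by evolving a local operator under $K$ for time $t$, and averaging against a kernel that decays like $e^{-c|t|/\beta}$. On a lattice the light cone contains $\poly(t)$ coefficients, so their total influence on the test is summable. On an expander it contains $e^{\Omega(t)}$ coefficients, and this estimate diverges when $\beta$ is large.

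\paragraph{Our approach.}
We test the Kubo--Martin--Schwinger (KMS) condition using a kernel with Gaussian tails. The resulting residual $\Psi_a(K)$ is smooth on every graph, but we cannot control its gradient in general. We can control it in a direction $G$ that nearly commutes with $H$: there the derivative is close to $G_a$.

For the other directions we use the constraints $\tr(\rho[H,B])=0$, which hold for every operator $B$~\cite{BAL}. Subtracting $\tr(\rho\,i[K,B])$ from $\Psi_a(K)$ changes the gradient and introduces no bias. We prove that if $[H,G]$ is not small near the term $a$, then some local $B$ has a noticeable value of $\tr(\rho\,i[G,B])$. A minimax argument, carried out by online gradient descent, then produces a single $B_a$ that corrects all directions at once. Bakshi et al.~\cite{BLMT} also use these constraints to bound a commutator with $H$, but their argument is global and loses powers of $m$.

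\paragraph{Local certificates.}
To find $B$, we rotate $\rho$ by a finite angle. The state $e^{-isG}\rho e^{isG}$ is exactly the Gibbs state of the quasi-local Hamiltonian $e^{-isG}He^{isG}$. We compute a list of local observables whose expectations determine the nearby coefficients of \emph{any} quasi-local Hamiltonian, to accuracy $e^{-O(\beta)}$, provided they agree with those of $\rho$. If the rotation preserves the expectations on the list, then it nearly preserves those coefficients, so $[H,G]$ is locally small. If it changes the expectation of some $O$, then $B=\int_0^se^{iuG}Oe^{-iuG}du$ detects $G$. The constraints are linear, so $G$ may be normalized to $|G|_\infty=1$. For this reason certificates of one fixed accuracy serve for every $\eps$.

The certificates come from Lemma~\ref{lem:green}. It is a variant of the identity between entropy production and Fisher information in~\cite{BCV,Ber}, and we prove it directly from Stokes' theorem. From Yang~\cite{Yan} we take the ideas of using a filter whose bandwidth does not depend on $\beta$, and of running gradient descent on such a test.

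\subsubsection{Remainder of the algorithm}

Simulating the evolution under $K$ to accuracy $\eps$ on every copy would add an $\eps$-dependent overhead. We avoid it with a randomized multilevel estimator in the style of Rhee and Glynn~\cite{RG}; see~\cite{KK,ML} for related uses of randomness in Hamiltonian simulation. Successive approximations to an evolved Pauli string are nearby reflections. We magnify their difference by taking powers of their product, as in amplitude amplification~\cite{BHMT}, and recover it exactly from the sampling theorem. Accurate circuits are then needed so rarely that the average cost per term does not depend on $\eps$.

\section{Preliminaries}

Until Section~\ref{sec:together} we assume $\beta\ge1$ and write $Q=e^\beta V$. The maximum size of a ball is submultiplicative in the radius. Hence every ball of radius $O(\beta^2)$ has $\poly(Q)$ qubits, and $\log Q=O(\beta^2)$.

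The letter $C$ denotes a constant that may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Frobenius norms, and set
\[
\re Y=\tfrac12(Y+Y^\dagger),\qquad \alpha^K_z(Y)=e^{izK}Ye^{-izK},\qquad \|Y\|_\sigma=\|Y\sigma^{1/2}\|_2 .
\]
For a state $\sigma$, Cauchy--Schwarz gives $|\tr(\sigma ZY)|\le\|Z\|\,\|Y\|_\sigma$. We identify $G\in\BR^m$ with $\sum_aG_aE_a$, and let $\cH=[-1,1]^m$. All Gibbs states are at inverse temperature $\beta$.

\subsection{Quasi-local Hamiltonians}

The \emph{size} $\ell(P)$ of a non-identity Pauli string $P$ is the least number of qubits in a connected set containing $\supp P$. Sums over $P$ range over strings of finite size. Since the qubit graph has bounded degree, there is a constant $\Delta\ge2$ such that balls of radius $r$ have at most $\Delta^r$ qubits, and at most $\Delta^\ell$ strings of size $\ell$ act on any given qubit. Fix
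\[
\kappa=\Delta^{-20},\qquad \theta=\frac{\kappa^2}{4\Delta},\qquad C_0=2(\degree+1)\theta^{-\locality}.
\]
For $D=\sum_PD_PP$ with real coefficients, let $\|D\|_\theta=\max_P|D_P|\theta^{-\ell(P)}$. Our class of quasi-local Hamiltonians is $\cK=\{K:\|K\|_\theta\le C_0\}$. It contains $\cH$.

\begin{proposition}[Lieb--Robinson bound~\cite{HK,Has}]
Let $K=\sum_Xh_X$, where $h_X$ is Hermitian and supported on $X$. Suppose $\sum_{X\ni x}\|h_X\|\,|X|\,e^{\mu\diam X}\le v/2$ for every qubit $x$. If $Y,Z$ are supported on $S,S'$, then for real $t$,
\[
\|[\alpha^K_t(Y),Z]\|\le2|S|\,\|Y\|\,\|Z\|\,e^{v|t|-\mu\dist(S,S')}.
\]
\end{proposition}

For $K\in\cK$ and $e^{-\mu}=\kappa^2$, the sum in the hypothesis is at most $C_0\sum_\ell\ell4^{-\ell}$. We fix a constant $v\ge1$ that works for all of $\cK$.

\begin{lemma}\label{lem:local}
Let $K\in\cK$, and let $Y$ be supported on $S$ with $\|Y\|\le1$. Let $K_r$ consist of the strings of $K$ that are supported in $N_r(S)$.
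\begin{enumerate}[label=(\alph*)]
\item $\sum_{\supp P\not\subseteq N_r(S)}\theta^{\ell(P)}\|[P,\alpha_t^K(Y)]\|\le C|S|^2e^{v|t|}\kappa^r$. The sum over all $P$ is at most $C|S|^2e^{v|t|}$.
\item $\|\alpha_t^K(Y)-\alpha_t^{K_r}(Y)\|\le C|S|^2e^{v|t|}\kappa^r$.
\item If $|S|=O(1)$, then $\|[D,\alpha_u^K([D',\alpha_t^K(Y)])]\|\le C\|D\|_\theta\|D'\|_\theta\,e^{v(|u|+|t|)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Group the strings by a qubit of their support nearest to $S$. There are at most $|S|\Delta^d$ qubits at distance $d$ from $S$. A string that acts on such a qubit and leaves $N_r(S)$ has size at least $r-d$. Since $\theta\Delta=\kappa^2/4$, the weights $\theta^{\ell(P)}$ in one group sum to at most $C\kappa^{2\max(0,r-d)}$. By the Lieb--Robinson bound, the total is at most
\[
C|S|^2e^{v|t|}\sum_{d\ge0}\Delta^d\kappa^{2\max(d,r)}\le C|S|^2e^{v|t|}\kappa^r\sum_{d\ge0}(\Delta\kappa)^d .
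\]
The same calculation with $r=0$ covers all strings.

(b) The difference equals $i\int_0^t\alpha_{t-u}^{K_r}([K-K_r,\alpha_u^K(Y)])\,du$. Apply (a).

(c) By (b) and telescoping, $\alpha_t^K(Y)=\sum_{r\ge0}Y_r$, where $Y_r$ is supported on $N_r(S)$ and $\|Y_r\|\le Ce^{v|t|}\kappa^r$. At most $C\Delta^{r+\ell}$ strings $P$ of size $\ell$ meet $N_r(S)$, and for each of them $[P,Y_r]$ acts on at most $C\Delta^r+\ell$ qubits. Apply (a) to each $[P,Y_r]$. The claim follows because $\sum_{r,\ell}\kappa^r\theta^\ell\Delta^{r+\ell}(\Delta^r+\ell)^2$ converges.
\end{proof}

We introduced $\cK$ because it contains small rotations of $H$.

\begin{lemma}\label{lem:rotate}
There is a constant $s_0\in(0,1)$ such that for all $G\in\cH$ and $0\le s\le s_0$, the Hamiltonian $H_s=e^{-isG}He^{isG}$ lies in $\cK$, and $\|H_s-H-is[H,G]\|_\theta\le Cs^2$.
\end{lemma}

\begin{proof}
Write $H_s=\sum_{j\ge0}(-is)^j\ad_G^j(H)/j!$, where $\ad_G=[G,\cdot\,]$. A product of $k$ terms overlaps at most $k(\degree+1)$ terms. Hence $\ad_G^j(E_a)/j!$ is a combination of products of connected families of $j+1$ terms, whose coefficients have absolute sum at most $(2(\degree+1))^j$. A given string $P$ can occur only if $\ell(P)\le\locality(j+1)$, and for at most $(\degree+1)^{j+1}$ values of $a$. The identity does not occur, as each order is traceless.

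Take $s_0=\theta^{\locality}/(2(\degree+1)^2)$. Order $j$ contributes at most $(\degree+1)(s/s_0)^j\theta^{\locality j}$ to the coefficient of $P$. Summing over $j\ge\ell(P)/\locality-1$ gives at most $C_0\theta^{\ell(P)}$. Restricting to $j\ge2$ gains a factor $(s/s_0)^2$.
\end{proof}

\subsection{Probes and the Filter}

Let $\cP$ be the set of strings of size at most $2\locality$. Its real span contains $\cH$, as well as $i[H,G]$ for every $G\in\cH$. For $P\in\cP$, let $S_P=N_{2\locality}(\supp P)$. We write $P'\sim P$ if $P'\in\cP$ meets $S_P$. Let $C_1$ be a constant bounding the number of such $P'$.

A \emph{probe} for $P$ is one of the $4^{|S_P|}=O(1)$ Pauli strings $A$ on $S_P$, including the identity. We regard $S_P$ as its support, and write $\BE_A$ for the average over these probes.

\begin{proposition}\label{prop:twirl}
If $P\in\cP$ and $D$ lies in the span of $\cP$, then
\[
\BE_A\,[AP,D]A=\BE_A\,AP[D,A]=D_PI.
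\]
\end{proposition}

\begin{proof}
The map $Y\mapsto\BE_AAYA$ annihilates every Pauli string that acts nontrivially on $S_P$. So $\BE_AAPA=0$, and both averages equal $\sum_{P'}D_{P'}\BE_AAPP'A$. If $PP'$ is trivial on $S_P$, then $P'$ meets $\supp P$. It is then supported in $S_P$, so $P'=P$.
\end{proof}

With $\sinc z=\sin(z)/z$ and a constant $\Omega\ge1$, define
\[
f(z)=\frac{3\Omega}{2\pi}\sinc^4(\Omega z)\,e^{-z^2/\beta},\qquad \Phi_z^K(Y)=\int_\BR f(t-z)\,\alpha_t^K(Y)\,dt .
\]
Shifting the contour shows that $\Phi_z^K=\alpha_z^K\circ\Phi_0^K$. Since $\int\sinc^4=2\pi/3$, we have $1-C/\Omega^2\le\int f\le1$ and $\int|t|f(t)\,dt\le C/\Omega$. Therefore $\|\Phi_0^K(Y)-Y\|\le C(\|Y\|+\|[K,Y]\|)/\Omega$. We fix $\Omega$, independently of $\beta$, so that for every probe $A$, every $K\in\cK$ and every $G\in\cH$,
\begin{equation}\label{eq:close}
\|\Phi_0^K(A)-A\|\le\frac1{4C_1},\qquad \|\Phi_0^K([G,A])-[G,A]\|\le0.01 .
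\end{equation}
Next, $|\sinc(t+iy)|\le e^{|y|}$. So for $|y|\le\beta$ and any constant $C$,
\begin{equation}\label{eq:filter}
|f(t+iy)|\le e^{O(\beta)}e^{-t^2/\beta},\qquad \int_\BR|f(t+iy)|\,e^{C|t|}dt\le e^{O(\beta)} .
\end{equation}
Finally, cyclicity of the trace gives the KMS condition $\tr(\rho\,\alpha^H_{t-i\beta}(Y)Z)=\tr(\rho Z\alpha_t^H(Y))$. If $h$ is a polynomial times $f$, a contour shift turns this into
\begin{equation}\label{eq:kms}
\int_\BR h(t+i\beta)\tr(\rho\,\alpha_t^H(Y)Z)\,dt=\int_\BR h(t)\tr(\rho Z\alpha_t^H(Y))\,dt .
\end{equation}

\subsection{Local Procedures}

\begin{defn}\label{def:accessible}
An operator is \emph{accessible} if it has norm $\poly(Q)$, is supported in a ball of radius $O(\beta^2)$, and has the following property. For every $\tau\in(0,1)$, in time $\poly(Q/\tau)$ we can write down circuits $U_i$ on that ball and weights $w_i$, with $\sum_i|w_i|\le\poly(Q/\tau)$, such that $\sum_iw_iU_i$ is within $\tau$ of the operator.
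\end{defn}

The operators we call accessible below are built from Pauli strings and evolutions $e^{itK}$, where $K\in\cK$ is known and consists of $\poly(Q)$ strings in the ball. We combine these by sums of $\poly(Q)$ terms, products of $O(1)$ factors, and time integrals. The evolutions are approximated by Trotter's formula. The integrals are cut off using~\eqref{eq:filter} and replaced by Riemann sums, which is efficient because their integrands are $\poly(Q)$-Lipschitz.

\begin{defn}
A \emph{local procedure} at a qubit $x$ is a classical algorithm that runs in time $\poly(Q)$. It may adaptively request values $\tr(\rho O)$ to within $1/\poly(Q)$, where $O$ is accessible on a ball around $x$.
\end{defn}

\begin{lemma}\label{lem:parallel}
Suppose there are $O(1)$ local procedures at each qubit. With probability at least $0.99$, we can answer all their requests correctly using $\poly(Q)\log m$ copies and $\poly(Q)\,m\log m$ time.
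\end{lemma}

\begin{proof}
The ball of each procedure meets $\poly(Q)$ others. Greedy coloring splits the procedures into $\poly(Q)$ classes of disjoint balls. A request reduces to estimating $\poly(Q)$ values $\tr(\rho U_i)$ to within $1/\poly(Q)$, which we do by Hadamard tests on fresh copies. Tests in one class can share a copy, since operations on other qubits do not change the marginal distribution of a test. By Hoeffding's inequality and a union bound, $\poly(Q)\log m$ repetitions of each test suffice.
\end{proof}

When analyzing local procedures, we assume that all requests are answered correctly. We will twice use the following standard regret bound.

\begin{proposition}[Online gradient descent~\cite{Zin}]\label{prop:ogd}
Consider a box of Euclidean diameter at most $L$, and a point $x_1$ in it. Let $x_{j+1}$ be the projection of $x_j-g_j/\sqrt J$ onto the box, where $g_j$ has Euclidean norm at most $L$ and may depend on $x_1,\dots,x_j$. Then $\frac1J\sum_{j=1}^J\langle g_j,x_j-x\rangle\le L^2/\sqrt J$ for every $x$ in the box.
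\end{proposition}

\section{Certificate Construction}

\subsection{Main Theorem}

For each $P\in\cP$ we construct an approximate linear equation. It holds for every Hamiltonian in $\cK$ whose Gibbs state resembles $\rho$ on a short list of observables.

\begin{theorem}\label{thm:cert}
Let $\zeta\in(0,1)$ with $\log(1/\zeta)=O(\beta)$. There is $\tau=1/\poly(Q)$, with $\tau\le\zeta$, for which the following holds. For each $P\in\cP$, a local procedure outputs a linear map $M_P$ on Hermitian operators, an accessible Hermitian operator $Y_P$, and a list $\cL_P$ of $\poly(Q)$ accessible Hermitian operators, such that:
\begin{enumerate}
\item For every Pauli string $P'$ we have $\|M_P(P')\|\le2$, and $M_P(P')=0$ unless $P'$ meets $S_P$. In particular, $\|M_P(D)\|\le C\|D\|_\theta$. For $P'\in\cP$, the operator $M_P(P')$ is accessible.
\item For $D$ in the span of $\cP$, we have $\|M_P(D)-D_PI\|\le\frac12\max_{P'\sim P}|D_{P'}|$.
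\item Let $H^*\in\cK$ have Gibbs state $\sigma$. If $|\tr((\sigma-\rho)O)|\le\tau$ for all $O\in\cL_P$, then
\[
|\tr(\sigma M_P(H^*))-\tr(\sigma Y_P)|\le\zeta .
\]
\end{enumerate}
\end{theorem}

Before proving this, we derive the two consequences that we need. Taking $H^*=H$ gives a starting point.

\begin{corollary}\label{cor:warm}
Let $\eta\in(0,1)$ with $\log(1/\eta)=O(\beta)$. Using local procedures and $O(\beta m)$ further time, we can find $K^{(0)}\in\cH$ with $|K^{(0)}-\lambda|_\infty\le\eta$.
\end{corollary}

\begin{proof}
Take $\zeta=\eta/13$. Put $\mathsf M_{ab}=\tr(\rho M_{E_a}(E_b))$ and $y_a=\tr(\rho Y_{E_a})$. By Theorem~\ref{thm:cert}, the matrix $\mathsf M$ has $O(1)$ nonzero entries per row, $\|\mathsf M-I\|_{\infty\to\infty}\le\frac12$, and $|\mathsf M\lambda-y|_\infty\le\zeta$. Request estimates $\hat{\mathsf M},\hat y$ that are within $\zeta$ in these norms. One step of the iteration $x\gets x+\hat y-\hat{\mathsf M}x$ replaces $|x-\lambda|_\infty$ by at most $\frac34|x-\lambda|_\infty+3\zeta$. Starting from $x=0$, the error is at most $13\zeta$ after $O(\beta)$ steps. Clipping the coordinates to $[-1,1]$ does not increase it.
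\end{proof}

Taking $H^*$ to be a rotation of $H$ gives a local test for commuting with $H$.

\begin{corollary}\label{cor:commute}
Let $k=O(\beta)$ be a positive integer. There are $s\in(0,s_0]$ and $\tau=1/\poly(Q)$ for which the following holds. Using local procedures, we can find for each $a$ a list $\cO_a$ of $\poly(Q)$ accessible Hermitian operators, supported within distance $O(\beta^2)$ of $E_a$. Whenever $G\in\cH$ satisfies
\begin{equation}\label{eq:pass}
|\tr(\rho\,\alpha_s^G(O))-\tr(\rho O)|\le\tau\qquad\text{for all }O\in\cO_a,
\end{equation}
the operator $F=i[H,G]$ has $|F_P|\le2^{-k}$ for all $P$ supported in $N_k(S_{E_a})$.
\end{corollary}

\begin{proof}
Let $s$ be a small constant multiple of $2^{-k}$, and apply Theorem~\ref{thm:cert} with $\zeta=s^2$. Call $P\in\cP$ \emph{near} if it is within distance $C_2k$ of $E_a$, where $C_2$ is a large constant. For each near $P$, put into $\cO_a$ the list $\cL_P$, the operator $Y_P$, and the $O(1)$ nonzero operators $M_P(E_b)$.

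The Gibbs state of $H_s\in\cK$ is $\sigma=e^{-isG}\rho e^{isG}$. Condition~\eqref{eq:pass} says that $\sigma$ and $\rho$ agree on $\cO_a$ up to $\tau\le s^2$. For near $P$, Property~3 applied to $H_s$ and to $H$ gives
\[
|\tr(\sigma(M_P(H_s)-Y_P))|\le s^2,\qquad |\tr(\rho(M_P(H)-Y_P))|\le s^2 .
\]
In the second inequality we may replace $\rho$ by $\sigma$ at a cost of $C\tau$. Subtracting, we obtain $|\tr(\sigma M_P(H_s-H))|\le Cs^2$. Lemma~\ref{lem:rotate} and Property~1 now give $|\tr(\sigma M_P(F))|\le Cs$. As $F$ lies in the span of $\cP$, Property~2 yields
\[
|F_P|\le Cs+\tfrac12\max_{P'\sim P}|F_{P'}|\qquad\text{for every near }P .
\]
All coefficients of $F$ are $O(1)$, and passing from $P$ to $P'\sim P$ moves a bounded distance. Starting from $P\in\cP$ supported in $N_k(S_{E_a})$, we can therefore iterate this inequality $k+O(1)$ times. The result is $|F_P|\le2Cs+2^{-k-1}\le2^{-k}$.
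\end{proof}

\subsection{The Observables}

Fix a probe $A$ and a time $T\ge\beta$. For $K\in\cK$, write $A_z=\Phi_z^K(A)$, and let $W(z)=\sech(z/\beta)$. For each Pauli string $P'$, define
\begin{equation}\label{eq:obs}
O^K_{P'}=\re\int_{-T}^T\Big(W(t-\tfrac{i\beta}2)\,[P',A_{t-i\beta/2}]\,A_{t-i\beta/2}^\dagger-W(t)\,A_t^\dagger\,[P',A_t]\Big)dt .
\end{equation}
These observables depend only on the trial Hamiltonian $K$. The next lemma says that their expectations separate $K$ from the Hamiltonian of the measured state.

\begin{lemma}\label{lem:green}
There is $1\le\Lambda\le e^{O(\beta)}$ such that the following holds. Let $K,H^*\in\cK$, let $D=K-H^*$, and let $\sigma$ be the Gibbs state of $H^*$. Then
\[
\sum_{P'}D_{P'}\tr(\sigma O_{P'}^K)\ \ge\ \Lambda^{-1}\|[D,\Phi_0^K(A)]\|_\sigma^4-\Lambda Te^{-T/\beta}.
\]
\end{lemma}

\begin{proof}
Consider the entire matrix-valued function $\xi(z)=\alpha_{-z}^{H^*}(A_z)\sigma^{1/2}$. Since $\frac{d}{dz}A_z=i[K,A_z]$,
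\[
\xi'(z)=\alpha_{-z}^{H^*}\big(i[D,A_z]\big)\sigma^{1/2},\qquad
\xi''(z)=\alpha_{-z}^{H^*}\big([H^*,[D,A_z]]-[D,[K,A_z]]\big)\sigma^{1/2}.
\]
Let $z=t-iy$ with $0\le y\le\beta/2$. For any operator $Y$,
\begin{equation}\label{eq:modular}
\alpha_{-z}^{H^*}(Y)\sigma^{1/2}=e^{-itH^*}\sigma^{y/\beta}\,Y\,\sigma^{1/2-y/\beta}e^{itH^*},
\end{equation}
which has Frobenius norm at most $\|Y\|$ by H\"older's inequality. By Lemma~\ref{lem:local}(a), Lemma~\ref{lem:local}(c) with $u=0$, and~\eqref{eq:filter}, there is $L=e^{O(\beta)}$ such that throughout this strip,
\begin{equation}\label{eq:xi}
\|\xi(z)\|_2\le L,\qquad \|\xi'(z)\|_2\le Le^{v|t|},\qquad\|\xi''(z)\|_2\le Le^{v|t|}.
\end{equation}
On the same strip $W$ is holomorphic, $|W|\le Ce^{-|t|/\beta}$, and $\re W\ge\cos(\frac12)\sech(t/\beta)>0$.

Let $p(z)=\tr(\xi(z)^\dagger\xi'(z))$, so that $\partial p/\partial\bar z=\|\xi'\|_2^2$. Let $\Sigma$ be the rectangle $|t|\le T$, $0\le y\le\beta/2$. Stokes' theorem gives
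\begin{equation}\label{eq:stokes}
\re\left(\frac1i\oint_{\partial\Sigma}W(z)p(z)\,dz\right)=2\iint_\Sigma\re W(z)\,\|\xi'(z)\|_2^2\,dt\,dy .
\end{equation}

\emph{Horizontal sides.} By~\eqref{eq:modular}, we have $p=i\tr(\sigma A_z^\dagger[D,A_z])$ when $y=0$, and $p=i\tr(\sigma[D,A_z]A_z^\dagger)$ when $y=\beta/2$. The side $y=\beta/2$ is traversed from left to right, and the side $y=0$ from right to left. Together they contribute exactly $\sum_{P'}D_{P'}\tr(\sigma O_{P'}^K)$ to the left side of~\eqref{eq:stokes}.

\emph{Vertical sides.} Cauchy's estimate gives $\|\xi'(z)\|_2\le L/\min(y,\beta/2-y)$. Combining this with~\eqref{eq:xi}, these sides contribute at most
\[
Ce^{-T/\beta}L^2\int_0^{\beta/4}\min(1/y,e^{vT})\,dy\le CL^2Te^{-T/\beta}
\]
in absolute value.

\emph{Interior.} Let $x=\|\xi'(0)\|_2=\|[D,A_0]\|_\sigma\le L$. The lower half-disc about $0$ of radius $x/(2Le^v)\le\frac12$ lies in $\Sigma$. On it, $\re W\ge\frac12$, and $\|\xi'\|_2\ge x/2$ by the bound on $\xi''$. The integrand is nonnegative elsewhere, so the right side of~\eqref{eq:stokes} is at least $x^4/(CL^2)$. The lemma follows with $\Lambda=CL^2$.
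\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

Fix $P\in\cP$ and a probe $A$ for $P$. Let $\delta=\zeta^4/(5\Lambda)=e^{-O(\beta)}$, and choose $T=O(\beta^2)$ so that $\Lambda Te^{-T/\beta}\le\delta$.

\paragraph{Restricting the coordinates.}
For every $K\in\cK$, equations~\eqref{eq:filter} and~\eqref{eq:obs} give $\|O_{P'}^K\|\le e^{O(\beta)}$. Using also Lemma~\ref{lem:local}(a), we have
\begin{align*}
\sum_{\supp P'\not\subseteq N_r(S_P)}\theta^{\ell(P')}\|O_{P'}^K\|&\le e^{O(\beta)}e^{vT}\kappa^r,\\
\sum_{\supp P'\subseteq N_r(S_P),\ \ell(P')>\ell_0}\theta^{\ell(P')}\|O_{P'}^K\|&\le e^{O(\beta)}|N_r(S_P)|\,2^{-\ell_0}.
\end{align*}
Choose $r=O(\beta^2)$, and then $\ell_0=O(\log Q)$, so that each bound is at most $\delta/(4C_0)$. Let $\cI$ be the set of strings of size at most $\ell_0$ supported in $N_r(S_P)$. Then $|\cI|\le2|N_r(S_P)|\Delta^{\ell_0}=\poly(Q)$, and
\begin{equation}\label{eq:tail}
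\sum_{P'\notin\cI}|(K-H^*)_{P'}|\,\|O_{P'}^K\|\le\delta\qquad\text{for all }K,H^*\in\cK .
\end{equation}
Fix $\tau=1/\poly(Q)$, the same for all $P$, such that $2C_0|\cI|\tau\le\delta$.

\paragraph{The procedure.}
The elements of $\cK$ that use only strings in $\cI$ form a box. Run online gradient descent on this box, starting from $K_1=0$. At step $j$, let $g_j$ be an estimate of $(\tr(\rho O_{P'}^{K_j}))_{P'\in\cI}$ with error at most $\tau$ in each entry. These observables are accessible. Take $J=\poly(Q)$ steps, so that the bound in Proposition~\ref{prop:ogd} is at most $\delta$, and set
\[
\bar A=\frac1J\sum_{j=1}^J\Phi_0^{K_j}(A),\qquad \dot A=\frac1J\sum_{j=1}^J[K_j,\Phi_0^{K_j}(A)] .
\]
Do this for each probe $A$ for $P$. Let $\cL_P$ be the list of all observables requested, and output
\[
M_P(D)=\re\,\BE_A[AP,D]\bar A,\qquad Y_P=\re\,\BE_AAP\dot A .
\]

\paragraph{Properties 1 and 2.}
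Property~1 holds because $\|\bar A\|\le1$ and $AP$ is supported on $S_P$. By Proposition~\ref{prop:twirl}, for $D$ in the span of $\cP$ we have
\[
M_P(D)-D_PI=\re\,\BE_A[AP,D](\bar A-A).
\]
Here $\|[AP,D]\|\le2C_1\max_{P'\sim P}|D_{P'}|$, and $\|\bar A-A\|\le1/(4C_1)$ by~\eqref{eq:close}. This proves Property~2.

\paragraph{Property 3.}
Let $H^*$ and $\sigma$ satisfy the hypothesis. Each entry of $g_j$ is then within $2\tau$ of $\tr(\sigma O_{P'}^{K_j})$. Apply Proposition~\ref{prop:ogd}, taking $x$ to be the restriction of $H^*$ to $\cI$. Adding the regret, the error in the entries, and~\eqref{eq:tail}, we get
\[
\frac1J\sum_j\sum_{P'}(K_j-H^*)_{P'}\tr(\sigma O_{P'}^{K_j})\le\delta+2\delta+\delta .
\]
By Lemma~\ref{lem:green}, the average over $j$ of $\|[K_j-H^*,\Phi_0^{K_j}(A)]\|_\sigma^4$ is at most $5\Lambda\delta=\zeta^4$. Convexity then gives
\[
\|\dot A-[H^*,\bar A]\|_\sigma\le\zeta .
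\]
Since $\sigma$ commutes with $H^*$, we have $\tr(\sigma[H^*,AP\bar A])=0$. Equivalently,
\[
\tr(\sigma[AP,H^*]\bar A)=\tr(\sigma AP[H^*,\bar A]).
\]
The right side is within $\zeta$ of $\tr(\sigma AP\dot A)$. Averaging over $A$ and taking real parts completes the proof. \qed

\section{Correcting the KMS Residual}

For $a\in[m]$ and $K\in\cH$, define
\begin{equation}\label{eq:psi}
\Psi_a(K)=\frac1\beta\re\,\BE_A\Big(\tr\big(\rho\,\Phi_{-i\beta}^K(A)\,AE_a\big)-\tr\big(\rho\,AE_a\,\Phi_0^K(A)\big)\Big),
\end{equation}
where $A$ ranges over the probes for $E_a$. By~\eqref{eq:kms}, $\Psi_a(H)=0$. This section proves the first two parts of Theorem~\ref{thm:residual}, in the following form.

\begin{theorem}\label{thm:correct}
There is $\eta_0=e^{-O(\beta)}$ for which the following holds. Using $\poly(Q)\log m$ copies and $\poly(Q)\,m\log m$ time, with probability at least $0.9$ we can find $K^{(0)}\in\cH$ with $|K^{(0)}-\lambda|_\infty\le\eta_0$, and operators $B_1,\dots,B_m$, such that
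\[
R_a(K):=\Psi_a(K)-\re\tr(\rho\,i[K,B_a])
\]
satisfies $|R_a(K)-(K_a-\lambda_a)|\le\frac14|K-\lambda|_\infty$ whenever $K\in\cH$ and $|K-\lambda|_\infty\le\eta_0$. Each $B_a$ is an explicit linear combination of $\poly(Q)$ circuits. These have size $\poly(Q)$ and total weight $\poly(Q)$, and act within distance $O(\beta^2)$ of $E_a$.
\end{theorem}

We begin with two lemmas on the derivatives of $\Psi_a$.

\begin{lemma}\label{lem:smooth}
There is $1\le\Gamma\le e^{O(\beta)}$ such that for all $K,K'\in\cH$,
\[
|\nabla\Psi_a(K)|_1\le\Gamma,\qquad |\nabla\Psi_a(K)-\nabla\Psi_a(K')|_1\le\Gamma|K-K'|_\infty .
\]
The entries of $\nabla\Psi_a(K)$ for terms not supported in $N_r(S_{E_a})$ have absolute sum at most $\Gamma\kappa^r$.
\end{lemma}

\begin{proof}
By Duhamel's formula, the derivative in direction $G$ is
\begin{equation}\label{eq:duhamel}
\partial_G\alpha_t^K(A)=i\int_0^t\alpha_{t-u}^K([G,\alpha_u^K(A)])\,du .
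\end{equation}
Similarly, $\partial_G\partial_{G'}\alpha_t^K(A)$ is the sum of
\[
-\int_0^t\int_0^{u'}\alpha^K_{t-u'}\big([G,\alpha^K_{u'-u}([G',\alpha^K_u(A)])]\big)\,du\,du'
\]
and the same expression with $G$ and $G'$ exchanged. By Lemma~\ref{lem:local}(a), the first derivative has norm at most $C|t|e^{v|t|}|G|_\infty$. It gains a factor $\kappa^r$ if $G$ has no term supported in $N_r(S_{E_a})$. By Lemma~\ref{lem:local}(c), the second derivative has norm at most $Ct^2e^{v|t|}|G|_\infty|G'|_\infty$. Now integrate using~\eqref{eq:filter}, and use the duality of $\ell_1$ and $\ell_\infty$.
\end{proof}

\begin{lemma}\label{lem:commuting}
For a suitable $k=O(\beta)$ in Corollary~\ref{cor:commute}, every $G\in\cH$ satisfying~\eqref{eq:pass} has
\[
|\langle\nabla\Psi_a(H),G\rangle-G_a|\le0.02 .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha^H$ and $F=i[H,G]$. Split $F$ into the strings supported in $N_k(S_{E_a})$ and the rest. Corollary~\ref{cor:commute} and Lemma~\ref{lem:local}(a) give $\|[F,\alpha_u(A)]\|\le C2^{-k}e^{v|u|}$ for every probe $A$ for $E_a$. By the Jacobi identity,
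\[
\frac{d}{du}\,\alpha_{-u}([G,\alpha_u(A)])=-\alpha_{-u}([F,\alpha_u(A)]).
\]
Substituting into~\eqref{eq:duhamel}, we find
\[
\|\partial_G\alpha_t(A)-it\,\alpha_t([G,A])\|\le C2^{-k}t^2e^{v|t|}.
\]
Put $Y=[G,A]$ and $Z=AE_a$. By~\eqref{eq:filter}, the derivative $\langle\nabla\Psi_a(H),G\rangle$ is within $e^{O(\beta)}2^{-k}$ of
\[
\frac1\beta\re\,\BE_A\int_\BR\Big(it\,f(t+i\beta)\tr(\rho\,\alpha_t(Y)Z)-it\,f(t)\tr(\rho Z\alpha_t(Y))\Big)dt .
\]
The factor $e^{O(\beta)}$ does not depend on $k$, so we can choose $k=O(\beta)$ to make this error at most $0.01$.

Apply~\eqref{eq:kms} with $h(z)=(iz+\beta)f(z)$, for which $h(t+i\beta)=it\,f(t+i\beta)$. The last display becomes $\re\,\BE_A\tr(\rho Z\,\Phi_0^H(Y))$. By~\eqref{eq:close}, this is within $0.01$ of $\BE_A\tr(\rho\,AE_a[G,A])$, which equals $G_a$ by Proposition~\ref{prop:twirl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
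Let $\eta_0=0.01/\Gamma$. Obtain $K^{(0)}$ from Corollary~\ref{cor:warm}. Obtain $s$, $\tau$ and the lists $\cO_a$ from Corollary~\ref{cor:commute}, with $k$ as in Lemma~\ref{lem:commuting}. We describe a local procedure that computes $B_a$. Write $\psi=\nabla\Psi_a(H)$, and let $e_a$ be the $a$-th standard basis vector.

\paragraph{Estimating the gradient.}
By Lemma~\ref{lem:local}(b) and~\eqref{eq:filter}, restricting $K$ to a ball of radius $O(\beta^2)$ changes $\Psi_a(K)$ by at most any prescribed $1/\poly(Q)$. So we can request values of $\Psi_a$ to that accuracy. By Lemma~\ref{lem:smooth}, finite differences then give the entries of $\nabla\Psi_a(K^{(0)})$ to accuracy $1/\poly(Q)$. The same lemma lets us drop the entries beyond distance $O(\beta)$, and gives $|\nabla\Psi_a(K^{(0)})-\psi|_1\le0.01$. We thus obtain a vector $w$, supported on terms within distance $O(\beta)$ of $E_a$, with
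\begin{equation}\label{eq:w}
|w-(\psi-e_a)|_1\le0.02,\qquad |w|_1\le3\Gamma .
\end{equation}

\paragraph{Candidate corrections.}
For an operator $B$, define $\omega(B)\in\BR^m$ by $\omega(B)_b=\re\tr(\rho\,i[E_b,B])$. For $G\in\cH$ and $O\in\cO_a$, let
\[
B(G,O)=\frac{6\Gamma}{\tau}\int_0^s\alpha_u^G(O)\,du .
\]
Since $\frac{d}{du}\alpha_u^G(O)=i[G,\alpha_u^G(O)]$, we have
\begin{equation}\label{eq:detect}
\langle\omega(B(G,O)),G\rangle=\frac{6\Gamma}\tau\big(\tr(\rho\,\alpha_s^G(O))-\tr(\rho O)\big).
\end{equation}
All $O\in\cO_a$ have norm $\poly(Q)$ and are supported in one ball $S$ of radius $O(\beta^2)$ around $E_a$. Let $\cJ$ be the set of terms supported in $N_r(S)$. By Lemma~\ref{lem:local}(a), the entries of $\omega(B(G,O))$ outside $\cJ$ have absolute sum at most $\poly(Q)\kappa^r$, uniformly in $G$ and $O$. Choose $r=O(\beta^2)$ so that this is at most $0.01$ and $\cJ$ contains the support of $w$. For $G\in[-1,1]^{\cJ}$, both $\alpha_s^G(O)$ and $B(G,O)$ are accessible on $N_r(S)$.

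\paragraph{Combining the corrections.}
Run online gradient descent on $[-1,1]^{\cJ}$, with iterates $G^{(j)}$. At step $j$, estimate $\tr(\rho\,\alpha_s^{G^{(j)}}(O))-\tr(\rho O)$ to within $\tau/4$ for every $O\in\cO_a$. There are two cases.
\begin{itemize}
\item All estimates are at most $3\tau/4$ in absolute value. Then~\eqref{eq:pass} holds, and we set $B^{(j)}=0$. Lemma~\ref{lem:commuting} and~\eqref{eq:w} give $\langle w,G^{(j)}\rangle\le0.04$.
\item The estimate for some $O$ exceeds $3\tau/4$ in absolute value. We set $B^{(j)}=\pm B(G^{(j)},O)$, with the sign of that estimate. Then~\eqref{eq:detect} gives $\langle\omega(B^{(j)}),G^{(j)}\rangle\ge3\Gamma\ge\langle w,G^{(j)}\rangle$.
\end{itemize}
In both cases $\langle w-\omega(B^{(j)}),G^{(j)}\rangle\le0.04$.

Next, request the entries of $\omega(B^{(j)})$ in $\cJ$. This gives a vector $u_j$ supported on $\cJ$ with $|u_j-(w-\omega(B^{(j)}))|_1\le0.02$, and hence $\langle u_j,G^{(j)}\rangle\le0.06$. Use $g_j=-u_j$ as the gradient; it has norm $\poly(Q)$. After $J=\poly(Q)$ steps, Proposition~\ref{prop:ogd} gives
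\[
\Big|\frac1J\sum_ju_j\Big|_1=\max_{G\in[-1,1]^{\cJ}}\frac1J\sum_j\langle u_j,G\rangle\le0.07 .
\]
The average $\bar B=\frac1J\sum_jB^{(j)}$ therefore satisfies $|\psi-e_a-\omega(\bar B)|_1\le0.11$.

Let $B_a$ be an approximation of $\bar B$ as in Definition~\ref{def:accessible}. Only $\poly(Q)$ terms meet $N_r(S)$, so accuracy $1/\poly(Q)$ ensures that
\begin{equation}\label{eq:jacobian}
|\psi-\omega(B_a)-e_a|_1\le\tfrac18 .
\end{equation}

\paragraph{Conclusion.}
We have $R_a(K)=\Psi_a(K)-\langle\omega(B_a),K\rangle$. Since $\rho$ commutes with $H$, we have $R_a(H)=0$ exactly, whatever $B_a$ is. Let $\eta=|K-\lambda|_\infty\le\eta_0$. Taylor's theorem, Lemma~\ref{lem:smooth} and~\eqref{eq:jacobian} give
\[
|R_a(K)-(K_a-\lambda_a)|\le\frac\eta8+\frac{\Gamma\eta^2}2\le\frac\eta4 .
\]
We used three families of local procedures: one for $K^{(0)}$, one for the lists $\cO_a$, and one for the operators $B_a$. Lemma~\ref{lem:parallel} gives the stated costs and success probability.
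\end{proof}

\section{Unbiased Estimation at Linear Cost}

This section proves the third part of Theorem~\ref{thm:residual}.

\begin{theorem}\label{thm:estimate}
Given $K\in\cH$ and the operators $B_a$, we can sample $\hat R\in\BR^m$ with $\BE\hat R_a=R_a(K)$ and $\BE\hat R_a^2\le\poly(Q)$ for all $a$. In expectation this takes $\poly(Q)$ copies and $\poly(Q)\,m$ time.
\end{theorem}

The proof uses an exact expansion of an evolved probe into circuits.

\begin{lemma}\label{lem:expand}
There are explicit real numbers $c_{l,j}$, for $l\ge0$ and $j\in\BZ$, with $|c_{l,j}|\le C4^{-l}(1+|j|)^{-2}$ and the following property. For every $K\in\cH$, every real $t$, and every probe $A$ with support $S$,
\[
\alpha_t^K(A)=\sum_{l,j}c_{l,j}U_{l,j}.
\]
Here $U_{l,j}$ is a circuit that can be written down in time $Ce^{C|t|}2^{13l/4}(1+|j|)$. It acts on $N_r(S)$, for a radius $r=r(l,t)$ with $\Delta^r\le Ce^{v|t|}2^{l/10}$.
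\end{lemma}

\begin{proof}
Let $r$ be the least radius at which the bound in Lemma~\ref{lem:local}(b) is at most $4^{-l}/8$ for all probes. Since $\kappa=\Delta^{-20}$, we have $\Delta^r\le Ce^{v|t|}2^{l/10}$. The restriction $K_r$ has $\nu\le C\Delta^r$ terms.

For a sum of $\nu$ Hermitian terms of norm at most $1$, the second-order product formula with $q$ steps has error at most $C(\nu|t|)^3/q^2$~\cite{CSTWZ}. Taking $q=1+\lceil C2^l(\nu|t|)^{3/2}\rceil$ gives a circuit $U$ within $4^{-l}/16$ of $e^{-itK_r}$. It has $O(\nu q)\le Ce^{C|t|}2^{5l/4}$ gates. Then $X_l=U^\dagger AU$ is a Hermitian unitary, and
\[
\|X_l-\alpha_t^K(A)\|\le4^{-l}/4 .
\]
For $l\ge1$ it follows that $\|X_{l-1}X_l-I\|=\|X_l-X_{l-1}\|\le\frac544^{-l}$. So every eigenvalue of $X_{l-1}X_l$ has the form $e^{i\vartheta}$ with $|\vartheta|\le\frac\pi2\cdot\frac544^{-l}\le2\cdot4^{-l}$.

For real $u$ and $|x|\le2$, the function $y\mapsto e^{ixy}\sinc(u-y)$ is square-integrable, and its Fourier transform is supported in $[-3,3]\subset[-\pi,\pi]$. The Shannon sampling theorem, evaluated at $y=u$, gives
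\[
e^{ixu}=\sum_{j\in\BZ}\sinc(\pi(u-j))\sinc(u-j)\,e^{ixj}.
\]
Take $u=4^{-l}$, and let $c_{l,j}=\sinc(\pi(u-j))\sinc(u-j)-\mathbf 1[j=0]$. Then $|c_{l,0}|\le Cu^2$, and $|c_{l,j}|\le u/(j-u)^2$ for $j\ne0$. Applying the identity with $x=4^l\vartheta$ to each eigenvalue, we get
\[
X_l-X_{l-1}=X_{l-1}(X_{l-1}X_l-I)=\sum_jc_{l,j}\,X_{l-1}(X_{l-1}X_l)^{4^lj}.
\]
Set $U_{l,j}=X_{l-1}(X_{l-1}X_l)^{4^lj}$ for $l\ge1$. Set $U_{0,j}=X_0$ and $c_{0,j}=\mathbf 1[j=0]$. The sum over $l$ telescopes to $\lim_lX_l=\alpha_t^K(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Only $\poly(Q)$ terms of $K$ meet the support of $B_a$. So $i[K,B_a]$ is exactly a combination of $\poly(Q)$ circuits, with size and total weight $\poly(Q)$. We run Hadamard tests once for each circuit, using the coloring in Lemma~\ref{lem:parallel}. This gives unbiased estimates of all the values $\re\tr(\rho\,i[K,B_a])$, each bounded by $\poly(Q)$, within the stated costs.

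To estimate the values $\Psi_a(K)$, draw $t$ from the density $g(t)=e^{-t^2/\beta}/\sqrt{\pi\beta}$. Independently draw $(l,j)$ with explicit probabilities
\[
p_{l,j}=\Theta\big(2^{-7l/2}(1+|j|)^{-5/2}\big),
\]
which takes $O(1)$ operations by inverse transform sampling. We use the same $(t,l,j)$ for every $a$. For each probe $A$ for $E_a$, four Hadamard tests give $h_1,h_2\in\{\pm1\pm i\}$ with conditional means $\tr(\rho\,U_{l,j}AE_a)$ and $\tr(\rho\,AE_aU_{l,j})$. Let
\[
\hat\Psi_a=\frac{c_{l,j}}{\beta\,g(t)\,p_{l,j}}\ \re\,\BE_A\big(f(t+i\beta)h_1-f(t)h_2\big).
\]
By~\eqref{eq:psi} and Lemma~\ref{lem:expand}, $\BE\hat\Psi_a=\Psi_a(K)$. By~\eqref{eq:filter}, both $|f(t)|/g(t)$ and $|f(t+i\beta)|/g(t)$ are at most $e^{O(\beta)}$. Therefore
\[
\BE\hat\Psi_a^2\le e^{O(\beta)}\sum_{l,j}\frac{c_{l,j}^2}{p_{l,j}}\le e^{O(\beta)}\sum_{l,j}2^{-l/2}(1+|j|)^{-3/2}=e^{O(\beta)} .
\]

Given $(t,l,j)$, there are $O(m)$ tests, and the support of each meets at most $C\Delta^{2r}\le Ce^{2v|t|}2^{l/5}$ others. We color them greedily in time $Cm\Delta^{2r}$, and use one copy of $\rho$ per color. The number of copies, and the time divided by $m$, are thus both at most $Ce^{C|t|}2^{13l/4}(1+|j|)$. The expectation of this quantity is at most
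\[
C\int_\BR g(t)e^{C|t|}dt\cdot\sum_{l,j}2^{-l/4}(1+|j|)^{-3/2}=e^{O(\beta)} .\qedhere
\]
\end{proof}

\section{Putting Everything Together}\label{sec:together}

Theorems~\ref{thm:correct} and~\ref{thm:estimate} together prove Theorem~\ref{thm:residual}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\beta\ge1$, and run the algorithm of Theorem~\ref{thm:residual}. Let $\eta_i=2^{-i}\eta_0$, and let $i_*$ be the least index with $\eta_{i_*}\le\eps$. For $i=0,\dots,i_*-1$, do the following.
\begin{enumerate}
\item Draw $O(\log m+i_*-i)$ groups, each of $\poly(Q)/\eta_i^2$ independent estimates of $R(K^{(i)})$. Let $\tilde R$ be the coordinatewise median of the group means.
\item Let $K^{(i+1)}$ be $K^{(i)}-\tilde R$, with its coordinates clipped to $[-1,1]$.
\end{enumerate}
By Chebyshev's and Hoeffding's inequalities and a union bound, $|\tilde R-R(K^{(i)})|_\infty\le\eta_i/4$ except with probability $0.01\cdot2^{i-i_*}$. When this holds and $|K^{(i)}-\lambda|_\infty\le\eta_i$, we get
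\[
|K^{(i+1)}-\lambda|_\infty\le\frac{\eta_i}4+\frac{\eta_i}4=\eta_{i+1}.
\]
So $\hat\lambda=K^{(i_*)}$ has error at most $\eps$ with probability at least $0.89$.

For $i<i_*$ we have $\eta_i>2^{i_*-i-1}\eps$. The total number of estimates drawn is therefore at most
\[
\frac{\poly(Q)}{\eps^2}\sum_{k\ge1}4^{-k}(\log m+k)=\poly(Q)\cdot\frac{\log m}{\eps^2}.
\]
In expectation, each costs $\poly(Q)$ copies and $\poly(Q)\,m$ time. We abort if either total exceeds $20$ times the bound on its expectation. By Markov's inequality this has probability at most $0.1$, so the algorithm still succeeds with probability above $2/3$. Since $\beta^2\le Q$, the costs have the stated form.

If $\beta<1$, then $\rho$ is the Gibbs state of $\beta H\in\cH$ at inverse temperature $1$, where $Q=O(1)$. We learn $\beta\lambda$ to accuracy $\beta\eps$ and divide by $\beta$.

Finally, $V\le\Delta^{\lceil\beta^2\rceil}$ on every graph, and $V\le e^{O(1+\beta)}$ when balls of radius $r$ contain $e^{O(\sqrt r)}$ qubits. This gives the two special cases.
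\end{proof}

The matching lower bound on copies is due to~\cite{HKT}. Our cost model does not charge for qubits that are never used, so we include the standard change-of-measure argument for the runtime.

\begin{proposition}\label{prop:lower}
Let $\eps\le1/6$. In the worst case, an algorithm for Problem~\ref{prob:main} acts on at least $\frac{e^\beta m\log m}{27\beta^2\eps^2}$ input qubits. This holds even if $n=m$ and $E_a$ is the Pauli $Z$ operator on qubit $a$.
\end{proposition}

\begin{proof}
For $x\in\{0,1\}^m$, let $\lambda_a=1-3\eps x_a$. Rounding the output gives a string $\hat x$ with $\BP_x[\hat x=x]\ge2/3$. The input qubits are independent classical bits. So the algorithm can be simulated by a classical procedure that is told each bit when the corresponding qubit is first used. Let $T_a$ be the number of bits it is told at position $a$.

The two possible distributions of a bit have relative entropy, in either order, at most $\frac12(3\beta\eps)^2\sech^2(\beta/2)\le18\beta^2\eps^2e^{-\beta}$. Let $q_{x,a}=\BP_{x\oplus e_a}[\hat x=x]$. The chain rule and data processing give
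\[
18\beta^2\eps^2e^{-\beta}\cdot\BE_xT_a\ge\tfrac23\log(1/q_{x,a})-\log2 .
\]
For each $y$, we have $\sum_a\BP_y[\hat x=y\oplus e_a]\le1/3$. So the average of $q_{x,a}$ over all pairs $(x,a)$ is at most $1/(3m)$. By Jensen's inequality, the right side averages to at least $\frac23\log(3m)-\log2\ge\frac23\log m$. Hence some $x$ has $\sum_a\BE_xT_a\ge\frac{e^\beta m\log m}{27\beta^2\eps^2}$.
\end{proof}

\begin{thebibliography}{CSTWZ21}

\bibitem[AAKS21]{AAKS}
Anurag Anshu, Srinivasan Arunachalam, Tomotaka Kuwahara, and Mehdi Soleimanifar.
\newblock Sample-efficient learning of interacting quantum systems.
\newblock {\em Nature Physics}, 17:931--935, 2021.

\bibitem[BAL19]{BAL}
Eyal Bairey, Itai Arad, and Netanel~H. Lindner.
\newblock Learning a local Hamiltonian from local measurements.
\newblock {\em Physical Review Letters}, 122:020504, 2019.

\bibitem[BCV25]{BCV}
Thiago Bergamaschi, Chi-Fang Chen, and Umesh Vazirani.
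\newblock A structural theory of quantum metastability: Markov properties and area laws.
\newblock Preprint, 2025.

\bibitem[Ber26]{Ber}
Thiago Bergamaschi.
\newblock The stationarity test: a framework for learning quantum many-body systems from their thermal states.
\newblock arXiv:2610.01074, 2026.

\bibitem[BHMT02]{BHMT}
Gilles Brassard, Peter H{\o}yer, Michele Mosca, and Alain Tapp.
\newblock Quantum amplitude amplification and estimation.
\newblock {\em Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[BLMT24]{BLMT}
Ainesh Bakshi, Allen Liu, Ankur Moitra, and Ewin Tang.
\newblock Learning quantum Hamiltonians at any temperature in polynomial time.
\newblock In {\em Symposium on Theory of Computing (STOC)}, 2024.

\bibitem[CAN25]{CAN}
Chi-Fang Chen, Anurag Anshu, and Quynh~T. Nguyen.
\newblock Learning quantum Gibbs states locally and efficiently.
\newblock In {\em Foundations of Computer Science (FOCS)}, 2025. arXiv:2504.02706.

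\bibitem[CSTWZ21]{CSTWZ}
Andrew~M. Childs, Yuan Su, Minh~C. Tran, Nathan Wiebe, and Shuchen Zhu.
\newblock Theory of Trotter error with commutator scaling.
\newblock {\em Physical Review X}, 11:011020, 2021.

\bibitem[Has10]{Has}
Matthew~B. Hastings.
\newblock Locality in quantum systems.
\newblock {\em Quantum Theory from Small to Large Scales}, 95:171--212, 2010.

\bibitem[HK06]{HK}
Matthew~B. Hastings and Tohru Koma.
\newblock Spectral gap and exponential decay of correlations.
\newblock {\em Communications in Mathematical Physics}, 265:781--804, 2006.

\bibitem[HKT22]{HKT}
Jeongwan Haah, Robin Kothari, and Ewin Tang.
\newblock Optimal learning of quantum Hamiltonians from high-temperature Gibbs states.
\newblock In {\em Foundations of Computer Science (FOCS)}, 2022.

\bibitem[KG26]{KG}
Leeseok Kim and Luis~Pedro Garc\'ia-Pintos.
\newblock Optimal learning of quantum spin chains at any temperature.
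\newblock arXiv:2612.29316, 2026.

\bibitem[KK24]{KK}
Chusei Kiumi and B\'alint Koczor.
\newblock TE-PAI: Exact time evolution by sampling random circuits.
\newblock arXiv:2410.16850, 2024.

\bibitem[ML26]{ML}
Pegah Mohammadipour and Xiantao Li.
\newblock MLMC-qDRIFT: Multilevel variance reduction for randomized quantum Hamiltonian simulation.
\newblock arXiv:2604.26865, 2026.

\bibitem[Nar25]{Nar}
Shyam Narayanan.
\newblock Improved algorithms for learning quantum Hamiltonians, via flat polynomials.
\newblock In {\em Conference on Learning Theory (COLT)}, pages 4360--4385, 2025.

\bibitem[RG15]{RG}
Chang-Han Rhee and Peter~W. Glynn.
\newblock Unbiased estimation with square root convergence for SDE models.
\newblock {\em Operations Research}, 63(5):1026--1043, 2015.

\bibitem[Vol27]{Conv}
Volume-independent strong convexity of quantum log-partition functions.
\newblock arXiv:2612.44463.

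\bibitem[WYC26]{WYC}
Bingrun Wang, Qi~Ye, and Chi-Fang Chen.
\newblock Efficient learning of quantum interactions from thermal metastable states.
\newblock arXiv:2610.01538, 2026.

\bibitem[Yan26]{Yan}
Tai-Hsuan Yang.
\newblock Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test.
\newblock arXiv:2611.01520, 2026.

\bibitem[Zin03]{Zin}
Martin Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In {\em International Conference on Machine Learning (ICML)}, 2003.

\end{thebibliography}

\end{document}
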